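# The optimal pointwise exponent of constant-step proximal methods on high-dimensional simplices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how fast the individual iterates of a generalized proximal point method can approach a solution of a monotone variational inequality when the proximal distance may be chosen freely among those satisfying the axioms of Burachik and Dutta. The operators are bounded and possibly point-to-set, and the feasible sets are polytopes in the unit simplex of $\mathbb R^n$. The induced distance is normalized to dominate $\frac12\|x-y\|_1^2$, and the constant $\gamma$ of the three-point axiom is fixed. For one explicit distance, the best of $N$ iterates has gap $O((\ln n)^{3/4}N^{-1/4})$, even with relative errors. Our main result is a lower bound for *every* admissible distance. With exact steps of size one, a worst-case guarantee $AN^{-\alpha}$ with $\alpha>1/4$ forces $A$ to grow like a positive power of $n$. No separability, symmetry, or second-order smoothness of the distance is assumed.

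**Key words.** monotone variational inequalities, proximal distances, relative errors, pointwise complexity, lower bounds

**AMS subject classifications.** 47H05, 65K15, 90C33, 90C60

## 1. Introduction

Given a maximal monotone operator $T$ on $\mathbb R^n$ and a closed convex set $C$, problem $VIP(T,C)$ asks for $x^*\in C$ and $v^*\in T(x^*)$ with $\langle v^*,y-x^*\rangle\ge0$ for all $y\in C$. Generalized proximal methods replace it by the inclusions
$$0\in\lambda_kT(x^k)+\nabla_1d(x^k,x^{k-1}),\tag{1.1}$$
where $d$ keeps the iterates in the interior of $C$. Following Auslender and Teboulle [1], one analyzes (1.1) through a second function $H$, the induced proximal distance.

Burachik and Dutta [4] proved that the iterates converge, with relative errors and without paramonotonicity, in two cases. In the first, $d$ is a double regularization [15] and $H$ is Euclidean. In the second, $d$ is the entropic distance and the stepsize is divided by the smallest coordinate of the current point.

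Both devices contain a factor $n$ on the simplex $\Delta=\{x\ge0:\|x\|_1\le1\}$. A Euclidean $H$ must be multiplied by a factor of order $n$ to dominate $\frac12\|x-y\|_1^2$, and the rescaled stepsize is at least $n\lambda_k$. In contrast, *averages* of entropic iterates with constant steps have gap $O(\ln n/N)$ (cf. [13]). We determine how much of this near-independence of $n$ a better choice of $(d,H)$ can secure for the iterates themselves.

We consider bounded monotone operators on polytopes in $\Delta$. The pairs $(d,H)$ satisfy the axioms of [4] on $\mathbb R^n_+$ with a fixed constant $\gamma$, and $H\ge\frac12\|x-y\|_1^2$ on $\Delta$. Our results are the following.

1. For each $\gamma<1$, an explicit pair gives a best-iterate gap of $O((\ln n)^{3/4}N^{-1/4})$ for all stepsizes $\lambda_k\ge1$, under the error criteria of [4] (Theorem 4.1).
2. For every pair there are a problem and a starting point for which each of the first $N$ exact iterates with unit steps has gap at least $M^{-1}N^{-1/4}$, provided $n\ge MN^6$ (Theorem 5.1). Here $M$ is polynomial in $\ln n$ and in the size of $H$ on a central part of $\Delta$.
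3. Whatever the size of $H$, a guarantee $AN^{-\alpha}$ with $\alpha>1/4$ for a constant stepsize $\lambda$ forces $A\max\{1,\lambda\}\ge n^c$ for large $n$, where $c=c(\alpha,\gamma)>0$ (Corollary 6.3).

Thus $1/4$ is the best exponent compatible with polylogarithmic dependence on $n$, and solving the subproblems exactly does not improve it.

In Euclidean geometry, pointwise bounds of order $N^{-1/2}$ hold with relative errors [12], and this order is tight for the classical method [11]. The non-Euclidean pointwise bounds of [7, 10] use a Lipschitz constant of the kernel's gradient, which is at least of order $n$ in the simplex example of [10]. The closest lower bounds concern learning in matrix games. Cai et al. [5, 6] treat the optimistic follow-the-regularized-leader family, and Zou [16] shows that the best-iterate exponent of optimistic multiplicative weights tends to zero with the dimension. These results do not exclude a better proximal distance. In the lower bound of [8] for Bregman gradient methods, the adversary chooses the kernel. Here the designer chooses both $H$ and $d$, and the hard problem must be built from the axioms alone.

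Sections 2 and 3 fix the setting, and section 4 proves the upper bound. Section 5 finds a nearly symmetric affine section of an arbitrary kernel. Section 6 builds a slow trajectory in it.

## 2. Basic definitions

Throughout, $C=\mathbb R^n_+$ and $|\cdot|$ is the Euclidean norm. The enlargement of $T$ is
$$T^\varepsilon(x)=\{u:\langle v-u,y-x\rangle\ge-\varepsilon\ \text{ for all } y \text{ and } v\in T(y)\}.$$

**Definition 2.1** ([4, Definitions 2.1 and 2.2]). Two functions $d,H$ with values in $[0,+\infty]$ form a *proximal pair with constant* $\gamma\in(0,1]$ if the following hold for all $a,b\in\mathbb R^n_{++}$ and $c\in\mathbb R^n_+$.

- (d) $d(\cdot,a)$ is proper, lsc and convex, with domain in $\mathbb R^n_+$. Its gradient has domain $\mathbb R^n_{++}$ and is continuous there.
- (H1) $H(a,\cdot)$ is finite and continuous on $\mathbb R^n_{++}$, and $H(a,a)=0$.
- (H2) $H(c,\cdot)$ has bounded sublevel sets in $\mathbb R^n_{++}$.
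- (H3) $\langle c-b,\nabla_1d(b,a)\rangle\le H(c,a)-H(c,b)-\gamma H(b,a)$.
- (H4) $H(c,y^k)\to0$ if positive vectors $y^k$ tend to $c$.
- (H5) $H(c,x)+H(x,a)\le H(c,a)$ for $x$ strictly between $c$ and $a$.
- (H6) $\liminf H(x^k,y^k)>0$ for positive sequences with distinct limits.

The pair is *normalized* if $H(x,y)\ge\frac12\|x-y\|_1^2$ on $\Delta\cap\mathbb R^n_{++}$.

Taking $c=b$ in (H3) shows that $\gamma\le1$ is no restriction. Some normalization is needed, because shrinking $d$ is the same as enlarging the stepsize.

The lower bound uses only (d), (H1), (H3) and the normalization. The next auxiliary lemma extracts from these axioms a structure visible in the examples of [1, 4]. Its vector $\rho$ plays the role of the one-sided residual in [4, section 6].

**Lemma 2.2.** *Let $(d,H)$ be a proximal pair, let $a_0\in\mathbb R^n_{++}$, and put $h=H(\cdot,a_0)$. Then $h$ is convex and $C^1$ on $\mathbb R^n_{++}$. For $a,b\in\mathbb R^n_{++}$ we have $H(b,a)=h(b)-h(a)-\langle\nabla h(a),b-a\rangle$ and*
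$$\nabla_1d(b,a)=\nabla h(b)-\nabla h(a)-\rho,\qquad\rho\ge0,\qquad\langle\rho,b\rangle\le(1-\gamma)H(b,a).\tag{2.1}$$

*Proof.* All points in this proof are positive. Taking $a=b$ in (H3) gives $\nabla_1d(a,a)=0$. Two further applications give
$$\langle c-b,\nabla_1d(b,a)\rangle\le H(c,a)-H(c,b)\le\langle a-c,\nabla_1d(a,b)\rangle.$$
The difference $A(c)$ of the outer terms is affine and nonnegative on the orthant. Hence $A(c)\le\max\{1,\max_ic_i/a_i\}A(a)$. Moreover, $A(a)=\langle b-a,\nabla_1d(b,a)\rangle=o(|b-a|)$ as $b\to a$. For fixed $c$, therefore,
$$H(c,a)-H(c,b)=\langle c-b,\nabla_1d(b,a)\rangle+o(|b-a|).$$
It follows that $tH(c,a)+(1-t)H(c',a)-H(tc+(1-t)c',a)$ has derivative zero in $a$, and so does not depend on $a$.

Thus $h-H(\cdot,a)$ is affine. It minorizes $h$ and touches it at $a$, and its slope is continuous in $a$ by (H1). This proves the assertions about $h$ and $H$.

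Define $\rho$ by the equality in (2.1). By the three-point identity for Bregman distances, (H3) reads $\langle\rho,b-c\rangle\le(1-\gamma)H(b,a)$. Letting $c_i\to\infty$, or $c\to0$, gives the two inequalities. ∎

We use two standard facts [2, Chapters 21 and 25]. A maximal monotone operator with bounded domain is onto. The sum of two maximal monotone operators is maximal monotone if the domain of one meets the interior of the domain of the other.

**Lemma 2.3.** *A finite monotone set of pairs $(x,v)$ with $\|v\|_\infty<1$ lies in the graph of an everywhere defined maximal monotone operator with values in $[-1,1]^n$.*

*Proof.* Let $G$ be a maximal monotone extension of the inverse relation. Then $G+N_{[-1,1]^n}$ is maximal monotone and onto. Take its inverse. ∎

## 3. The method and the problem class

Let $\mathcal P_n$ be the class of problems $VIP(T,\mathbb R^n_+)$ with $T=F+N_K$, where

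- $K\subset\Delta$ is a polytope meeting $\mathbb R^n_{++}$, with normal cone map $N_K$;
- $F$ is maximal monotone, everywhere defined, and has values in $[-1,1]^n$.

Such a $T$ is maximal monotone and has a zero, and its zeros are the solutions. We measure accuracy by
$$\operatorname{gap}(x)=\sup\{\langle v,x-y\rangle:y\in K,\ v\in F(y)\}.$$
This function is $1$-Lipschitz for $\|\cdot\|_1$. At $x\in K$ it is the least $\varepsilon$ with $0\in T^\varepsilon(x)$.

**Definition 3.1** ([4, Definition 3.1]). Fix $c_1>0$ and $\sigma\in[0,1)$. A *run* consists of positive vectors $x^k,\tilde x^k$ and vectors $\tilde v^k\in T^{\varepsilon_k}(\tilde x^k)$ such that $\nabla_1d(x^k,x^{k-1})=-\lambda_k\tilde v^k$ and
$$H(\tilde x^k,x^k)\le c_1H(x^k,x^{k-1}),\tag{E1}$$
$$\lambda_k\big(\varepsilon_k+\langle\tilde v^k,\tilde x^k-x^k\rangle\big)\le\sigma\gamma H(x^k,x^{k-1}).\tag{E2}$$
The run is *exact* if $\tilde x^k=x^k$ and $\varepsilon_k=0$, so that (1.1) holds.

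We always have $\tilde x^k\in K$. Otherwise, long normal vectors at the projection of $\tilde x^k$ onto $K$ would make $T^{\varepsilon_k}(\tilde x^k)$ empty.

As in [4, Proposition 5.1], the definition of $T^\varepsilon$, (E2) and (H3) give, for $y\in K$ and $v\in T(y)$,
$$\lambda_k\langle v,\tilde x^k-y\rangle\le H(y,x^{k-1})-H(y,x^k)-(1-\sigma)\gamma H(x^k,x^{k-1}).\tag{3.1}$$

## 4. A proximal pair with exponent 1/4

Fix $\gamma\in(0,1)$ and $n\ge2$. Let $H$ be the Bregman distance on $\mathbb R^n_+$ of the shifted entropy $h(x)=2\sum_i(x_i+\frac1n)\ln(x_i+\frac1n)$ (cf. [10, 13]). For positive $x,y$ put
$$d(x,y)=H(x,y)+(1-\gamma)\sum_{i:\,x_i<y_i}\int_{x_i}^{y_i}\frac{(y_i-t)^2}{t(y_i+1/n)}\,dt,$$
and put $d=+\infty$ otherwise.

The equality in (2.1), with $(b,a)=(x,y)$, holds for
$$\rho_i=(1-\gamma)\frac{(y_i-x_i)_+^2}{x_i(y_i+1/n)}.$$
This is continuous and nonincreasing in $x_i$, and is not integrable at zero, which gives (d). Since $\partial_{ii}^2h\ge2/(y_i+1/n)$ below $y_i$, we have $\langle\rho,x\rangle\le(1-\gamma)H(x,y)$. The three-point identity then gives (H3), and also (H5). Conditions (H1), (H2), (H4) and (H6) are immediate. By the Cauchy–Schwarz inequality, $\langle\nabla^2h(x)\xi,\xi\rangle\ge\|\xi\|_1^2$ on $\Delta$, so the pair is normalized.

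The following proof compares an iterate with an average over a short interval. A related argument gives an instance-dependent $N^{-1/4}$ bound for matrix games in [6].

**Theorem 4.1.** *For this pair, every run on a problem in $\mathcal P_n$ with $x^0\in\Delta$ and $\lambda_k\ge1$ satisfies*
$$\min_{1\le k\le N}\operatorname{gap}(\tilde x^k)\le C_1\min\Big\{\frac{(\ln n)^{3/4}}{N^{1/4}},\ \Big(\frac{n\ln n}{N}\Big)^{1/2}\Big\},$$
*where $C_1$ depends only on $\gamma$, $\sigma$ and $c_1$.*

*Proof.* Put $L=\ln(n+1)$ and $H_k=H(x^k,x^{k-1})$. The metric $\Theta(x,y)=|\sqrt{x+1/n}-\sqrt{y+1/n}|$, with coordinatewise roots, satisfies
$$2\Theta(x,y)^2\le H(x,y),\qquad\|x-y\|_1\le\Big(\sqrt{1+\|x\|_1}+\sqrt{1+\|y\|_1}\Big)\Theta(x,y).$$
Also, $H(y,x)\le4L+2\|x\|_1$ for $y\in\Delta$.

Apply (3.1) to a zero $z$ of $T$. This gives $\sum_kH_k=O(L)$ and $H(z,x^k)=O(L)$. Hence $\sqrt{1+\|x^k\|_1}\le\sqrt2+\Theta(z,x^k)=O(\sqrt L)$, and so $H(y,x^k)=O(L)$ for all $y\in\Delta$.

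For an integer $B\le N$, some interval of $B$ indices has $\sum H_k=O(LB/N)$. Summing (3.1) over this interval shows that the $\lambda$-weighted average of its points $\tilde x^k$ has gap $O(L/B)$. By (E1) and the triangle inequality for $\Theta$, these points have mutual $\ell_1$ distances $O(\sum\sqrt{H_k})=O(B\sqrt{L/N})$. Each therefore has gap $O(L/B+B\sqrt{L/N})$. If $N\ge L^3$, take $B=\lceil(LN)^{1/4}\rceil$. Otherwise use $\operatorname{gap}\le2$. This proves the first bound.

For the second, note that $|\ln(a/b)|\le2\sqrt n\,|\sqrt a-\sqrt b|$ when $a,b\ge1/n$. Thus $H(y,x^{k-1})-H(y,x^k)=O(\sqrt{nH_k})$ for $y\in\Delta$. Use (3.1) at an index with $H_k=O(L/N)$. ∎

## 5. The lower bound: a symmetric section of the kernel

For a normalized proximal pair define
$$\Delta_0=\{x\in\Delta:\min_ix_i\ge n^{-2}\},\qquad\Delta_1=\{x\in\Delta_0:\tfrac18\le\|x\|_1\le\tfrac78\},$$
$$R=\max\Big\{2,\ \max_{\Delta_0\times\Delta_1}H\Big\}.$$
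Both the entropy and the pair of section 4 have $R=O(\ln n)$.

**Theorem 5.1.** *For each $\gamma\in(0,1]$ there is $q>0$ with the following property. Let $n\ge3$, let $(d,H)$ be a normalized proximal pair with constant $\gamma$, and put $M=(R\ln n)^q$. If $N\ge1$ and $MN^6\le n$, then some problem in $\mathcal P_n$ has an exact run $x^0,\dots,x^N\in K\cap\Delta_0$ with $\lambda_k=1$ and*
$$\operatorname{gap}(x^k)\ge M^{-1}N^{-1/4}\qquad(1\le k\le N).$$

The trajectory has three components. A planar variable of size about $s$ turns through an angle of about $s$ at each step. Four groups of very small coordinates convert this motion into a gap of about $s$. Exact proximal steps damp a rotation, and keeping it alive violates monotonicity by about $s^4$. The third component repairs this defect by raising a fresh group of coordinates at every step. Each such group can receive mass of about $1/N$, which leads to $s^4\approx1/N$.

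### 5.1. Parameters and a random embedding

Put $Q=\lceil20/\gamma\rceil$. Let $\ell\ge2$ be the least integer such that
$$\mu(1+Q^{-2})^{\ell-1}>32R,\qquad\text{where }\mu=\frac1{4\ell+12}.\tag{5.1}$$
Let $P=\lceil\max\{P_0,R,Q^\ell,\ln n\}\rceil$. From now on, constants in $O(\cdot)$ depend only on $\gamma$, and $P_0=P_0(\gamma)$ is large compared with them.

We have $\mu\ge1/P$ and $\ell=O(\ln R)$, so $P\le(R\ln n)^{q_0}$ for some $q_0=q_0(\gamma)$. It therefore suffices to assume
$$n\ge P^{270}N^6\tag{5.2}$$
and to obtain gaps of at least $P^{-19}N^{-1/4}$. We have not optimized these exponents.

Set $m_0=Q^\ell P^{40}N$, $u=\mu/m_0$ and $\tau=P^{-4}$. Define $w^\circ\in\mathbb R^m$ by dividing its indices into classes:

- for $0\le l\le\ell$, the class $I_l$ has $m_0Q^{-l}$ indices, with $w_i^\circ=Q^lu$;
- the class $I_*$ has $m_0$ indices, with $w_i^\circ=(1+\tau)u$.

Each class has mass at least $\mu$. Also, $\|w^\circ\|_1\le1/4$ and $m\le3P^{41}N$.

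For $z=(w,p)\in\mathbb R^m\times\mathbb R^2$ put
$$\|z\|=\|w\|_1+\tfrac12|(P^3w,p)|,\qquad\xi(z)=(P^3w,p,1/P)\in\mathbb R^{m+3}.$$
Let $z^\circ=(w^\circ,0)$ and
$$Z=\{z:\ u/2\le w_i\le2Q^\ell u\text{ for all }i,\ \ \|w\|_1\le1/3,\ \ |p|\le1/P\}.$$
On $Z$ we have $|w|^2\le Q^\ell u\le P^{-40}$, so $|\xi(z)|\le2/P$ and $\|z\|\le1$.

Let $S=\lfloor n/(m+1)\rfloor$, so that $S\ge P^{229}N^5/8$. For $a=1,\dots,S$ take a uniformly random $m\times m$ permutation matrix $\Pi_a$ and a standard Gaussian vector $G_a\in\mathbb R^{m+3}$, all independent. Define an affine map $X:\mathbb R^{m+2}\to\mathbb R^n$ by letting $X(z)$ consist of the $S$ blocks
$$\frac1S\Big(\Pi_aw,\ \tfrac14+\langle G_a,\xi(z)\rangle\Big),$$
with any remaining coordinates equal to $n^{-2}$. We call the last entry of each block a *Gaussian coordinate*.

We use the Gaussian form of the embedding of Euclidean space into $\ell_1$ [9]. If $S/m$ exceeds an absolute constant, then with probability at least $0.99$,
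$$\tfrac12|\xi|\le S^{-1}\sum_a|\langle G_a,\xi\rangle|\le2|\xi|\quad\text{for all }\xi.$$
In that event,
$$\|z-z'\|\le\|X(z)-X(z')\|_1\le4\|z-z'\|\quad\text{for all }z,z'.\tag{5.3}$$
For each fixed $z$ with $|\xi(z)|\le2/P$,
$$\Pr\big(\max_a|\langle G_a,\xi(z)\rangle|>\tfrac1{16}\big)\le2ne^{-P^2/2048}\le0.01.\tag{5.4}$$
If $z\in Z$ and this maximum is at most $1/12$, then $X(z)\in\Delta_1$. Indeed, its mass lies in $[\frac16,\frac23+\frac1n]$, and $u/(2S)\ge\mu/(2n)\ge n^{-2}$.

Take $h$ from Lemma 2.2 with $a_0\in\Delta_1$. For $y\in\Delta_1$ and $c,c'\in\Delta_0$,
$$\langle\nabla h(y),c-c'\rangle=h(c)-h(c')-H(c,y)+H(c',y)\in[-2R,2R].$$
Choosing $c-c'=(1-1/n)e_i$ gives $\|\nabla h(y)\|_\infty\le4R$. The supremum $\hat h$ of the tangent planes of $h$ at points of $\Delta_1$ is thus convex, is $4R$-Lipschitz for $\|\cdot\|_1$, and equals $h$ on $\Delta_1$. Put
$$f=\hat h\circ X,\qquad\bar f=\mathbb Ef.$$

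**Lemma 5.2.** *The convex function $\bar f$ has the form $\bar f(z)=\Phi(w,|\xi(z)|)$, where $\Phi(w,r)$ is invariant under permutations of $w$ and is $4R$-Lipschitz for $\|w\|_1+|r|$. On $Z$, the function $\bar f$ is strongly convex with modulus $1/2$ for $\|\cdot\|$.*

*Proof.* The variables $\langle G_a,\xi\rangle$ are independent with law $N(0,|\xi|^2)$, which gives the first assertion. Fix $z,z'\in Z$. With probability at least $1/2$, (5.3) holds and $X(z),X(z')\in\Delta_1$. By the normalization, $f$ is then strongly convex with modulus $1$ on $[z,z']$. In all other cases it is convex. Take expectations. ∎

### 5.2. Prescribing slopes

Average a subgradient of $\bar f$ at $z^\circ$ over the class-preserving permutations and over $p\mapsto-p$. This gives a subgradient $(\zeta^\circ,0)$ in which $\zeta^\circ$ takes constant values $\beta_0,\dots,\beta_\ell,\beta_*$ on the classes. Lemma 5.2 gives $|\zeta_i^\circ|\le4R(1+P^7w_i^\circ)\le8R$.

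Exchange $j$ entries of $w^\circ$ having value $t$ and slope $\beta$ with $j$ entries having value $t'>t$ and slope $\beta'$. The permuted slopes form a subgradient at the new point. Strong monotonicity gives
$$2j(\beta'-\beta)(t'-t)\ge\tfrac12\big(2j(t'-t)\big)^2.$$
Taking $j$ as large as possible, we obtain $\beta_{l+1}-\beta_l\ge\mu/2$ and $\beta_*-\beta_0\ge\mu\tau$.

The numbers $\beta_l-\beta_0$, $1\le l\le\ell$, thus increase within $[\mu/2,16R]$. By (5.1), we can fix $l\in\{1,\dots,\ell-1\}$ such that
$$b:=\beta_l-\beta_0,\quad b':=\beta_{l+1}-\beta_l\qquad\text{satisfy}\qquad0<b'\le b/Q^2.\tag{5.5}$$
Define
$$t=Q^lu,\qquad\kappa=bt,\qquad s=(\kappa/P)^{1/4},\qquad\Gamma=\mu\tau s/P^2,\qquad\delta=P\kappa/\Gamma.$$
From $\mu u\le\kappa\le RQ^\ell u$ and $u\ge P^{-42}/N$ we get
$$\begin{gathered}P^{-11}N^{-1/4}\le s\le P^{-10},\qquad P^{-7}s\le\Gamma\le P^{-16},\\ P^{16}u\le\delta\le P^{-21},\qquad\kappa\le P^2u,\qquad\tau u\le P^{-2}s^4.\end{gathered}\tag{5.6}$$

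For the four vectors $\nu\in\{\pm e_1,\pm e_2\}\subset\mathbb R^2$, choose disjoint sets $W_\nu\subset I_0$ of size $\lceil\delta/u\rceil$. Together they contain at most $8P^{-20}m_0$ indices. Let $I'$ be the rest of $I_0$.

We call $g=(\zeta,\theta)\in\mathbb R^m\times\mathbb R^2$ *admissible* if $|\theta|=s$ and $\zeta$ is obtained from $\zeta^\circ$ by the following changes:

- on $W_\nu$, set $\zeta_i=\beta_0+\frac{\mu\tau}2(1+\langle\nu,\theta\rangle/s)$;
- at no more than $N+1$ indices of $I'$, set $\zeta_i=\beta_l$ or $\zeta_i=\beta_{l+1}$.

The *nominal value* $\omega_i$ is $t$ or $Qt$, respectively, at the latter indices. At all other indices it is $w_i^\circ$.

**Lemma 5.3.** *For admissible $g$, the unique minimizer $\bar z(g)=(\bar w,\bar p)$ of $\bar f-\langle g,\cdot\rangle$ on $Z$ depends continuously on $g$ and satisfies*
$$\|\bar z-z^\circ\|=O(P^{-5}),\qquad\bar w_i=(1+O(\tau))\omega_i,\qquad\frac s{8P^2}\le|\bar p|\le16s.$$
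*Moreover, $\bar p$ is a positive multiple of $\theta$.*

*Proof.* Uniqueness and continuity follow from strong convexity. So does the estimate
$$\begin{aligned}\tfrac12\|\bar z-z^\circ\|^2&\le\langle\zeta-\zeta^\circ,\bar w-w^\circ\rangle+\langle\theta,\bar p\rangle\\&\le2Q^\ell u\big(16R(N+1)+8\mu\tau\delta/u\big)+s=O(P^{-10}).\end{aligned}$$

If $\zeta_i\le\zeta_j$, then $\bar w_i\le\bar w_j$, since otherwise exchanging the two entries would give a second minimizer. In particular, the unaltered indices of a class share one value. They carry mass at least $\mu/2$ in $w^\circ$, so this value has relative error $O(P^{-5}/\mu)=O(\tau)$. An altered index of $I'$ shares the value of $I_l$ or $I_{l+1}$. An index of $W_\nu$ has slope in $[\beta_0,\beta_*]$, so its value lies between those of $I_0$ and $I_*$.

Finally, $\bar f(\bar w,p)-\bar f(\bar w,0)$ is a function $\phi$ of $r=|p|$. Lemma 5.2 and $|\xi|\ge1/P$ give $r^2/16\le\phi(r)\le2P^2r^2$ for $r\le1/P$. Hence $\bar p$ points along $\theta$. Comparison with $r=s/(4P^2)$ gives
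$$|\bar p|^2/16-s|\bar p|\le-s^2/(8P^2),$$
and both bounds on $|\bar p|$ follow. ∎

### 5.3. Fixing the embedding

Let $U=\{z\in Z:\|z-z^\circ\|\le P^{-9/2}\}$. Let $z^\nu=(w^\nu,0)$, where $w^\nu$ spreads mass $1/2$ uniformly over $W_\nu$ and vanishes elsewhere. By (5.6), $|w^\nu|\le P^{-8}$, so $|\xi(z^\nu)|\le2/P$.

**Lemma 5.4.** *Some realization of $X$ satisfies (5.3) and the following.*

(a) *$|\langle G_a,\xi(z)-\xi(z')\rangle|\le P^4\|z-z'\|$ for all $a,z,z'$.*

(b) *The Gaussian coordinates of $X(z)$ lie in $[\frac1{6S},\frac1{3S}]$ for $z\in U$ and for $z=z^\nu$.*

(c) *$|f-\bar f|\le(\tau u)^2$ on $Z$.*

*Proof.* With probability at least $0.99$, all entries of all $G_a$ lie in $[-P,P]$, which gives (a). Then (b) follows if the event in (5.4) is avoided at $z^\circ$ and at the four points $z^\nu$.

For (c), fix $z\in Z$. Changing one $\Pi_a$ changes $f(z)$ by at most $4R/S$. The mean of $f(z)$ over the permutations is a $4R/\sqrt S$-Lipschitz function of the Gaussian vectors. The bounded differences inequality and Gaussian concentration [3, Theorems 6.2 and 5.6] therefore give
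$$\Pr(|f(z)-\bar f(z)|>2\eta)\le4\exp\big(-S\eta^2/(32R^2)\big).$$
Take $\eta=(\tau u)^2/4$, so that $S\eta^2/R^2\ge P^{43}N/128$. Under (5.3), the function $f-\bar f$ is $24R$-Lipschitz. The set $Z$ has an $\eta/(12R)$-net of size at most $(1+24R/\eta)^{m+2}=\exp(O(P^{42}N))$. A union bound completes the proof. ∎

Fix this realization. For admissible $g$, let $z(g)=(w,p)$ minimize $f-\langle g,\cdot\rangle$ on $Z$. By (c) and the strong convexity of $\bar f$, we have $\|z(g)-\bar z(g)\|\le3\tau u$. Hence
$$w_i=(1+O(\tau))\omega_i,\qquad|p-\bar p|\le s^4,\tag{5.7}$$
and $z(g)$ is an interior point of $U$. By (b), $X(U)\subset\Delta_1$, so $f=h\circ X$ on $U$. Consequently
$$\nabla(h\circ X)(z(g))=g.\tag{5.8}$$

## 6. The lower bound: a slow trajectory

### 6.1. The iterates

We choose distinct indices $i_0,\dots,i_N\in I'$ and vectors $\theta^0,\dots,\theta^N$ of length $s$. Let $g^k=(\zeta^k,\theta^k)$ be the admissible vector with slope $\beta_l$ at $i_k$, slope $\beta_{l+1}$ at $i_0,\dots,i_{k-1}$, and no other changes in $I'$. Put
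$$z^k=(w^k,p^k)=z(g^k),\qquad x^k=X(z^k).$$
Thus the nominal value of $i_k$ is $u$ before step $k$, is $t$ at step $k$, and is $Qt$ afterwards.

The choices of $i_0$ and $\theta^0$ are arbitrary, and Lemma 6.1 specifies the later indices. Once $i_k$ is chosen, obtain $\theta^k$ by rotating $\theta^{k-1}$ through an angle $\varphi\in(0,1)$ such that $\varphi=|\bar p(g^k)|$. Such an angle exists by Lemma 5.3 and the intermediate value theorem.

Let $J$ be rotation through $\pi/2$. Since $\varphi\theta^k=s\bar p(g^k)$ and $\varphi=O(s)$, (5.7) gives
$$\theta^k-\theta^{k-1}=sJp^k+O(s^3),\qquad\langle Jp^k,p^{k-1}\rangle=O(s^3).\tag{6.1}$$
The vector $\zeta^k-\zeta^{k-1}$ equals $b$ at $i_k$ and $b'$ at $i_{k-1}$. On $W_\nu$ it equals
$$\tfrac{\mu\tau}2\big(\langle\nu,Jp^k\rangle+O(s^2)\big)=O(P^2\Gamma),\tag{6.2}$$
and it vanishes elsewhere. It follows that, for $k\ge1$ and $j\ne k$,
$$\langle g^k-g^{k-1},z^j-z^k\rangle\ge s\langle Jp^k,p^j\rangle-O(\kappa/P)+\begin{cases}(Q-1)\kappa,&j>k,\\-(1+1/Q)\kappa,&j<k.\end{cases}\tag{6.3}$$
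Indeed, the last term bounds the contribution of the nominal values at $i_k$ and $i_{k-1}$, by (5.5). Deviations from those values contribute $O(\tau\kappa)$. The sets $W_\nu$ contribute $O(P^2\Gamma\tau\delta)=O(\kappa/P)$, and the remainder in (6.1) contributes $O(s^4)=O(\kappa/P)$.

By Lemma 2.2,
$$v^k:=-\nabla_1d(x^k,x^{k-1})=\nabla h(x^{k-1})-\nabla h(x^k)+\rho^k,\qquad\rho^k\ge0.$$
Equations (5.8), (6.1) and (6.3) give
$$H(x^k,x^{k-1})\le\langle g^k-g^{k-1},z^k-z^{k-1}\rangle\le(1+2/Q)\kappa.$$
Therefore
$$\langle\rho^k,x^k\rangle\le(1-\gamma/2)\kappa.\tag{6.4}$$
Also, for every $z$,
$$\langle v^k,x^k-X(z)\rangle\ge\langle g^k-g^{k-1},z-z^k\rangle-\langle\rho^k,X(z)\rangle.\tag{6.5}$$

The axioms do not tell us where $\rho^k$ is concentrated, and we must avoid later raising coordinates on which it was large. We do this with an exponential potential, as in the method of pessimistic estimators [14]. Let $r_i^k$ be the mean of $\rho^k$ over the $S$ coordinates that carry $w_i$. By (6.4),
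$$\sum_ir_i^k\le2\kappa/u\le2P^2.\tag{6.6}$$

**Lemma 6.1.** *The indices can be chosen successively so that $Qt\sum_{j=k+1}^Nr^k_{i_j}\le\kappa$ for $1\le k\le N$.*

*Proof.* Put $\pi_{ki}=PQt\,r_i^k/\kappa$. Then $\sum_i\pi_{ki}\le2PQt/u\le2P^2$. Let
$$\Psi_j=\sum_{k=1}^j\exp\Big(\sum_{k<j'\le j}\pi_{k,i_{j'}}\Big),\qquad\Psi_0=0.$$
After step $j<N$, at most $2P^2N$ indices have $\pi_{ki}>1$ for some $k\le j$. Excluding these leaves at least $4P^2N$ unused indices of $I'$. Average over them, using $e^x\le1+2x$ on $[0,1]$. Some choice of $i_{j+1}$ then gives $\Psi_{j+1}\le1+(1+1/N)\Psi_j$. Hence $\Psi_N\le eN$, and each exponent in $\Psi_N$ is at most $\ln(eN)\le P$. ∎

**Lemma 6.2.** *The pairs $(x^k,v^k)$, $1\le k\le N$, form a monotone set.*

*Proof.* Let $k<j$. By (5.7) and Lemma 5.4(b), we have $x^j\le(Q+1)x^k$ except on the coordinates carrying $i_{k+1},\dots,i_j$. At those indices, $w_i^j\le2Qt$. Thus (6.4), Lemma 6.1 and $\gamma Q\ge20$ give
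$$\langle\rho^k,x^j\rangle\le(Q+1)(1-\gamma/2)\kappa+2\kappa\le(Q-7)\kappa.$$
Also $x^k\le2x^j$, so $\langle\rho^j,x^k\rangle\le2\kappa$.

Apply (6.5) and (6.3) in both orders and add. The terms containing $J$ cancel, and
$$\langle v^k-v^j,x^k-x^j\rangle\ge\big[(Q-1)-(Q-7)-(1+1/Q)-2-O(1/P)\big]\kappa>0.\qquad∎$$

### 6.2. The operator

*Proof of Theorem 5.1.* Let $V=X(\mathbb R^{m+2})$ and $K=\Delta\cap V$. By Lemma 5.4(b), the points $y^\nu=X(z^\nu)$ lie in $K$. They will certify the gap. Define affine functions
$$\Lambda_\nu(z)=\frac{\mu\tau}4\langle\nu,Jp\rangle-\frac\Gamma{100}\Big(1-2\sum_{i\in W_\nu}w_i\Big).$$
Each $\Lambda_\nu$ vanishes at $z^\nu$ and is $\frac12$-Lipschitz for $\|\cdot\|$. By (5.3) and the Hahn–Banach theorem, there is $v^\nu$ with $\|v^\nu\|_\infty\le1/2$ and
$$\langle v^\nu,X(z)-y^\nu\rangle=\Lambda_\nu(z)\quad\text{for all }z.$$

*Step 1: adding the pairs $(y^\nu,v^\nu)$ preserves monotonicity.* For $\nu\ne\nu'$ we have $\langle v^\nu-v^{\nu'},y^\nu-y^{\nu'}\rangle=\Gamma/50$.

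By (5.6), $\kappa\le s^2\le P^{-3}\Gamma$. Hence (6.2) gives
$$\langle g^k-g^{k-1},z^\nu\rangle=\tfrac{\mu\tau}4\langle\nu,Jp^k\rangle+O(\Gamma/P),$$
$$\langle g^k-g^{k-1},z^k\rangle=O(\kappa+P^2\Gamma\delta+s^2)=O(\Gamma/P).$$
Moreover $y^\nu\le x^k/\delta$ coordinatewise, so $\langle\rho^k,y^\nu\rangle\le\kappa/\delta=\Gamma/P$. Since $\sum_{i\in W_\nu}w_i^k=O(\delta)$, (6.5) yields
$$\langle v^k,x^k-y^\nu\rangle\ge\tfrac{\mu\tau}4\langle\nu,Jp^k\rangle-O(\Gamma/P)>\Lambda_\nu(z^k)=\langle v^\nu,x^k-y^\nu\rangle.$$

*Step 2: the vectors $v^k$ are small along $V$.* We have
$$\langle v^k,X(z)-X(z')\rangle=\langle\zeta^{k-1}-\zeta^k+r^k,w-w'\rangle+\langle\theta^{k-1}-\theta^k,p-p'\rangle+E,$$
where $E$ is the contribution of $\rho^k$ on the Gaussian coordinates. We bound the three terms in turn.

By (6.2) and (5.6), $|\zeta^k-\zeta^{k-1}|^2=O(R^2+P^4\Gamma^2\delta/u)=O(P^2)$. By (6.6), $|r^k|\le2P^2$. Since $|w-w'|\le2P^{-3}\|z-z'\|$, the first term is $O(1/P)\|z-z'\|$. The second is at most $4s\|z-z'\|$ in absolute value. Lemma 5.4(a), (b) and (6.4) give $|E|\le6\kappa P^4\|z-z'\|$.

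The total is at most $\frac12\|X(z)-X(z')\|_1$ in absolute value. By the Hahn–Banach theorem, there is $\hat v^k$ with $\|\hat v^k\|_\infty\le1/2$ such that $v^k-\hat v^k$ is orthogonal to $V-V$. In particular, $v^k-\hat v^k\in N_K(x^k)$.

*Step 3: conclusion.* All the points $x^k,y^\nu$ lie in $V$, so replacing $v^k$ by $\hat v^k$ changes none of the monotonicity inequalities. Lemma 2.3 extends the pairs $(x^k,\hat v^k)$ and $(y^\nu,v^\nu)$ to an operator $F$. Then $T=F+N_K$ defines a problem in $\mathcal P_n$, and $v^k\in T(x^k)$. This is (1.1) with $\lambda_k=1$.

For each $k$, Lemma 5.3 and (5.7) provide $\nu$ with $\langle\nu,Jp^k\rangle\ge|p^k|/\sqrt2\ge s/(12P^2)$. Therefore
$$\operatorname{gap}(x^k)\ge\Lambda_\nu(z^k)\ge\frac\Gamma{48}-\frac\Gamma{100}\ge P^{-19}N^{-1/4}.\qquad∎$$

### 6.3. Removing the dependence on $R$

A large value of $R$ weakens Theorem 5.1, but it also makes the method slow on a line segment.

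**Corollary 6.3.** *Let $\gamma\in(0,1]$ and $\alpha>1/4$. There are $c>0$ and $n_0$ such that the following holds for $n\ge n_0$. Let $(d,H)$ be a normalized proximal pair with constant $\gamma$, and let $\lambda>0$. Suppose that*
$$\min_{1\le k\le N}\operatorname{gap}(x^k)\le AN^{-\alpha}$$
*for every $N$, every problem in $\mathcal P_n$, and every exact run $x^0,\dots,x^N$ with $\lambda_k=\lambda$ and $x^0\in K\cap\Delta_0$. Then $A\max\{1,\lambda\}\ge n^c$.*

*Proof.* If $\lambda<1$, pass to the normalized pair $(d/\lambda,H/\lambda)$. If $\lambda>1$, a unit-step run for $F$ is a run with step $\lambda$ for $F/\lambda$, so the hypothesis holds for unit steps with constant $\lambda A$. We may thus assume $\lambda=1$, and also $A\ge1$ and $n\ge16$.

We claim that $R=O(A^4)$. By convexity, it suffices to bound $H(x,y)$ when $x$ is a vertex of $\Delta_0$ and $y\in\Delta_1$. The vertices have mass $1/n$ or $1$, so $\|x-y\|_1\ge1/16$.

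Take $K=[y,x]$, the constant operator $F=\operatorname{sign}(y-x)$, and $x^0=y$. Minimizing $\langle F,\cdot\rangle+d(\cdot,x^{k-1})$ over $K$ gives an exact run $x^k=y+t_k(x-y)$, with $\operatorname{gap}(x^k)=(1-t_k)\|x-y\|_1$. Let $\psi(t)=\langle\nabla h(y+t(x-y)),x-y\rangle$, a nondecreasing function. By (2.1) and optimality,
$$\gamma\big(\psi(t_k)-\psi(t_{k-1})\big)(t_k-t_{k-1})\le\langle\nabla_1d(x^k,x^{k-1}),x^k-x^{k-1}\rangle\le2|t_k-t_{k-1}|.$$
So $\psi(t_k)$ changes by at most $2/\gamma$ in each step.

By hypothesis, $t_k\ge1/2$ for some $k\le N_0:=\lceil(32A)^4\rceil$. Hence $\psi(\frac12)-\psi(0)\le2N_0/\gamma$. Exchanging $x$ and $y$ gives the same bound for $\psi(1)-\psi(\frac12)$. Since $H(x,y)\le\psi(1)-\psi(0)$, the claim follows.

Let $M=(R\ln n)^q$. If $M\le n$, Theorem 5.1 with $N=\lfloor(n/M)^{1/6}\rfloor$ gives $N^{\alpha-1/4}\le AM$. Whether or not $M\le n$, we obtain
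$$n\le64M(AM)^{6/(\alpha-1/4)}.$$
The right side is at most $C'(A\ln n)^{C'}$ for some $C'=C'(\alpha,\gamma)$, which proves the corollary. ∎

## 7. Concluding remarks

Within the axioms of [4], the factor $n$ in both known ways of avoiding paramonotonicity can be replaced by $(\ln n)^{3/4}$ in a best-iterate bound with exponent $1/4$. For fixed $\gamma$ and constant stepsizes, no normalized proximal pair has a larger exponent without a power of $n$ in the constant or in the stepsize. Since the hard runs are exact, tightening (E1) and (E2) cannot help.

The lower bound allows point-to-set operators and linear equality constraints, and it chooses the starting point together with the problem. It does not cover Lipschitz operators, a prescribed starting point, or variable stepsizes, including the rescaling rule of [4]. Nor does it restrict averaged outputs or regularized schemes such as that of [10]. Finally, the two estimates of Theorem 4.1 cross near $N=n^2$, whereas Theorem 5.1 reaches only to about $N=n^{1/6}$. We do not know the optimal rate between these horizons.
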